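# REGULARIZED $Q$-LEARNING WITH NON-STATIONARY FEATURES CONVERGES BY AN ELEMENTARY ARGUMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The regularized last layer of a $Q$-learning network converges with probability 1 when the features feeding it converge. The original proof uses five lemmas and the ordinary differential equation (o.d.e.) theory of two time-scale stochastic approximation. We give a direct proof of about a page, which imports only Banach's fixed-point theorem and the convergence of $L^2$-bounded martingales. It rests on one inequality, valid both inside and outside the projection ball: a small expected update brings the parameters closer to the solution. We need no o.d.e., no separation of time-scales and no preliminary bound on the iterates. The same argument weakens the hypotheses and gives the sharp condition on the radius of the ball.

## 1 INTRODUCTION

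$Q$-learning (Watkins & Dayan, 1992) estimates optimal action values from sampled transitions. With function approximation it can diverge, even for fixed features (Baird, 1995; Tsitsiklis & Van Roy, 1996). For fixed features, enough regularization restores convergence (Zhang et al., 2021; Lim & Lee, 2024).

In a neural network the features move as well. The paper *$Q$-learning with regularization converges with non-linear non-stationary features* (Anonymous, n.d.), which we call the source paper, treats this case. Its main result, Theorem 1, says that a regularized final layer converges if the hidden layers converge on a slower time-scale. Its proof verifies the hypotheses of Borkar (2008, Chapter 6, Theorem 2), including global stability of an o.d.e. and boundedness of the iterates.

In Section 3, we prove that theorem directly. The algorithm computes its $Q$-values from *projected* parameters, so both the sampling noise and the effect of moving features can be bounded uniformly over the whole parameter space. We also show that the expected update contracts towards the solution on the whole space. Since none of these estimates is local, the iterates never have to be confined to a bounded set, and a scalar recursion finishes the proof.

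Section 4 is a supplement that the main proof does not use. It shows that the features may even depend on future samples.

## 2 BACKGROUND

Consider a Markov decision process with finite state set $\mathcal X$, finite action set $\mathcal A$, rewards in $[-r_{\max},r_{\max}]$ and discount factor $\gamma\in[0,1)$. A *transition* $Z=(X,A,R,X')$ consists of a pair $(X,A)$ drawn from a distribution $\mu$, with the reward and next state generated by the process. All vector norms are Euclidean.

Hidden parameters $u\in\mathbb R^D$ determine features $\phi_u(x,a)\in\mathbb R^K$. For final parameters $v\in\mathbb R^K$, let $\bar v=\mathrm{Proj}_\rho(v)$ be the nearest point of the closed ball of radius $\rho>0$ about the origin. Thus $\bar v=v$ inside the ball, $\bar v=\rho v/\|v\|$ outside it, and $v\mapsto\bar v$ is 1-Lipschitz. The network outputs
$$Q_{v,u}(x,a)=\phi_u(x,a)\cdot\bar v .$$

We use two textbook facts.

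**(F1)** A contraction of $\mathbb R^K$ has exactly one fixed point.

**(F2)** If $\{M_t\}$ is a uniformly bounded martingale-difference sequence of vectors and the constants $\alpha_t$ satisfy $\sum_t\alpha_t^2<\infty$, then $\sum_t\alpha_tM_{t+1}$ converges with probability 1 (w.p.1). This is the convergence theorem for $L^2$-bounded martingales (Williams, 1991, Section 12.1).

## 3 CONVERGENCE WITH NON-STATIONARY FEATURES

The algorithm is that of the source paper.

**Definition 1.** Given transitions $z_t=(x_t,a_t,r_t,x_t')$, regularized $Q$-learning is the recursion
$$v_{t+1}=v_t+\alpha_t\big(h(v_t,u_t,z_t)-\epsilon v_t\big),$$
where, for $z=(x,a,r,x')$,
$$h(v,u,z)=\Big(r+\gamma\max_{a'}Q_{v,u}(x',a')-\xi Q_{v,u}(x,a)\Big)\phi_u(x,a).$$
Here $\xi,\epsilon>0$, and the learning rates $\alpha_t>0$ satisfy $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$.

**Assumption 1.** With probability 1, $u_t$ converges to a limit $u^*\in\mathbb R^D$, which may be random.

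**Theorem 1.** *Let Assumption 1 and the following conditions hold.*

(i) *Each $z_t$ is a fresh sample: it has the law of $Z$ and is independent of the history $\mathcal F_t$ generated by $v_0,u_0,\dots,u_t,z_0,\dots,z_{t-1}$.*

(ii) *Each $\phi_u(x,a)$ is continuous in $u$.*

(iii) *$\|\phi_u(x,a)\|\le1$ for all $u,x,a$.*

(iv) *For all $u$, the eigenvalues of $\Sigma_u=\mathbb E[\phi_u(X,A)\phi_u(X,A)^T]$ are at least $\sigma>0$.*

*Suppose also that*
$$\kappa:=\xi\sigma+\epsilon-\gamma>0\qquad\text{and}\qquad\rho\ge r_{\max}/\kappa. \tag{1}$$
*Then, for every $u$, the equation*
$$v=\frac1\xi\Sigma_u^{-1}\,\mathbb E\Big[\big(R+\gamma\max_{a'}Q_{v,u}(X',a')\big)\phi_u(X,A)\Big]-\frac\epsilon\xi\Sigma_u^{-1}v \tag{2}$$
*has a unique solution $v^*(u)$, and $v_t\to v^*(u^*)$ w.p.1.*

This statement contains Theorem 1 of the source paper. That theorem assumes $\xi>1$, $0<\epsilon<\xi\sigma-\gamma$ and $\rho>r_{\max}/(\xi\sigma-\gamma-\epsilon)$, which imply (1). It also requires Lipschitz features and a slow stochastic approximation recursion for $u_t$, neither of which we need. Condition (i) spells out its i.i.d. sampling model, in which the noise is a martingale difference.

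*Proof.* Write $f_u(v)=\mathbb E[h(v,u,Z)]-\epsilon v$ for the expected update. In Steps 1 and 2, $u$ is arbitrary but fixed.

**Step 1: the solution lies in the ball.** For $w\in\mathbb R^K$, put
$$b(w)=\mathbb E\Big[\big(R+\gamma\max_{a'}\phi_u(X',a')\cdot w\big)\phi_u(X,A)\Big],\qquad \Lambda=\xi\Sigma_u+\epsilon I .$$
By (iii), $b$ is $\gamma$-Lipschitz and $\|b(0)\|\le r_{\max}$. By (iv), the symmetric matrix $\Lambda$ has eigenvalues at least $\gamma+\kappa$.

Multiplying (2) by $\xi\Sigma_u$ turns it into $\Lambda v=b(\bar v)$. The map $v\mapsto\Lambda^{-1}b(\bar v)$ has Lipschitz constant at most $\gamma/(\gamma+\kappa)<1$, so (F1) gives a unique solution $v^*$. It satisfies $(\gamma+\kappa)\|v^*\|\le r_{\max}+\gamma\|v^*\|$. Hence $\|v^*\|\le r_{\max}/\kappa\le\rho$, and so $\Lambda v^*=b(v^*)$.

**Step 2: a small expected update contracts towards the solution.** Let $G(w)=b(w)-\Lambda w$. Then $G(v^*)=0$, and the bounds on $b$ and $\Lambda$ give
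$$\big(G(w)-G(w')\big)\cdot(w-w')\le-\kappa\|w-w'\|^2\qquad\text{for all }w,w'. \tag{3}$$
Take any $v\in\mathbb R^K$ and set $n=v-\bar v$. We have
$$f_u(v)=b(\bar v)-\xi\Sigma_u\bar v-\epsilon v=G(\bar v)-\epsilon n .$$
In particular $f_u(v^*)=0$, and $f_u$ is Lipschitz with constant $L=\gamma+\xi+\epsilon$. Expanding $v-v^*=(\bar v-v^*)+n$,
$$f_u(v)\cdot(v-v^*)=G(\bar v)\cdot(\bar v-v^*)-\epsilon\|n\|^2+G(\bar v)\cdot n-\epsilon\,n\cdot(\bar v-v^*).$$
Neither of the last two terms is positive. Indeed, if $n\ne0$, then $n$ is a positive multiple of $\bar v$ and $\|\bar v\|=\rho$. In that case (3) with $w'=0$ and the Cauchy–Schwarz inequality give
$$G(\bar v)\cdot\bar v\le r_{\max}\rho-\kappa\rho^2\le0,\qquad \bar v\cdot(\bar v-v^*)\ge\rho^2-\rho\|v^*\|\ge0 .$$
Drop these two terms and apply (3) with $w'=v^*$. With $c=\min(\kappa,\epsilon)/4$,
$$f_u(v)\cdot(v-v^*)\le-\kappa\|\bar v-v^*\|^2-\epsilon\|n\|^2\le-2c\|v-v^*\|^2 .$$
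Consequently $\|v+\alpha f_u(v)-v^*\|^2\le(1-4c\alpha+L^2\alpha^2)\|v-v^*\|^2$ for $\alpha>0$. If $\alpha\le2c/L^2$, then $c\alpha<1$ and the factor is at most $1-2c\alpha\le(1-c\alpha)^2$. For such $\alpha$,
$$\|v+\alpha f_u(v)-v^*\|\le(1-c\alpha)\|v-v^*\|\qquad\text{for all }v\in\mathbb R^K. \tag{4}$$

**Step 3: noise and moving features leave a vanishing error.** Let $C=r_{\max}+(\gamma+\xi)\rho$. Since $\|\bar v\|\le\rho$, the scalar factor in $h$ has absolute value at most $C$. If every feature vector moves by at most $\delta$, that factor moves by at most $C\delta$. Therefore, for all $v$ and $z$,
$$\|h(v,u,z)\|\le C,\qquad\|h(v,u_t,z)-h(v,u^*,z)\|\le2C\delta_t, \tag{5}$$
where $\delta_t=\max_{x,a}\|\phi_{u_t}(x,a)-\phi_{u^*}(x,a)\|$.

Write the recursion as $v_{t+1}=v_t+\alpha_t\big(f_{u_t}(v_t)+M_{t+1}\big)$. By (i),
$$M_{t+1}=h(v_t,u_t,z_t)-\mathbb E[h(v_t,u_t,z_t)\mid\mathcal F_t],$$
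a martingale difference bounded by $2C$. By (F2) and Assumption 1, on almost every sample path $\sum_t\alpha_tM_{t+1}$ converges and $u_t\to u^*$. Fix such a path. The rest of the proof is deterministic.

Define
$$y_t=v_t+\sum_{k\ge t}\alpha_kM_{k+1}.$$
Then $y_t-v_t\to0$, and the noise cancels from the increments of $y_t$:
$$y_{t+1}=y_t+\alpha_tf_{u_t}(v_t)=y_t+\alpha_t\big(f_{u^*}(y_t)+e_t\big). \tag{6}$$
The error $e_t=f_{u_t}(v_t)-f_{u^*}(y_t)$ satisfies $\|e_t\|\le2C\delta_t+L\|v_t-y_t\|\to0$, by (5) and (ii).

**Step 4: conclusion.** Let $d_t=\|y_t-v^*(u^*)\|$ and fix $\eta>0$. From some time $T$ on, $\alpha_t\le2c/L^2$ and $\|e_t\|\le c\eta$. Then (6) and (4), with $u=u^*$, give $d_{t+1}\le(1-c\alpha_t)d_t+c\alpha_t\eta$, that is,
$$d_{t+1}-\eta\le(1-c\alpha_t)(d_t-\eta).$$
Since $\sum_t\alpha_t=\infty$, we have $\prod_{t\ge T}(1-c\alpha_t)=0$, so $\limsup_td_t\le\eta$. As $\eta$ is arbitrary, $y_t\to v^*(u^*)$, and hence $v_t\to v^*(u^*)$. $\square$

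### 3.1 A ONE-STATE EXAMPLE

The radius in (1) cannot be lowered. Take one state, one action, $\phi_u\equiv1$, $\sigma=1$, $\xi>1$ and constant reward $r_{\max}>0$. The recursion is deterministic. Because $\sum_t\alpha_t=\infty$, any limit $v$ must make the update vanish:
$$r_{\max}+\gamma\bar v=\xi\bar v+\epsilon v .$$
Equation (2) reads $r_{\max}+\gamma\bar v=\xi v+\epsilon v$. Together they force $v=\bar v=r_{\max}/\kappa$. So the conclusion of Theorem 1 fails in this example whenever $\rho<r_{\max}/\kappa$.

## 4 FEATURES LEARNED FROM THE WHOLE SAMPLE

Condition (i) holds whenever the features are learned from past transitions and independent randomness. It can fail if they are trained on transitions that the final layer has yet to see. Only Step 3 has to change in that case.

**Theorem 2.** *Theorem 1 remains true if (i) asks only that the $z_t$ be i.i.d. copies of $Z$, with no restriction on how $\{u_t\}$ depends on them.*

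*Proof.* Let $\theta_t$ be the vector with two entries for each triple $(x,a,x')$: the indicator of $(x_t,a_t,x_t')=(x,a,x')$, and $r_t$ times that indicator. Then $h(v,u,z_t)=H(v,u)\theta_t$, where the corresponding two columns of the matrix $H(v,u)$ are
$$\big(\gamma\max_{a'}Q_{v,u}(x',a')-\xi Q_{v,u}(x,a)\big)\phi_u(x,a)\qquad\text{and}\qquad\phi_u(x,a).$$
This matrix is bounded and Lipschitz in $v$. With $m=\mathbb E[\theta_0]$, we have $f_u(v)=H(v,u)m-\epsilon v$.

The $\theta_t$ are bounded and i.i.d., so by (F2) the tails $s_t=\sum_{k\ge t}\alpha_k(\theta_k-m)$ exist and tend to $0$ w.p.1. Fix a path on which this holds and $u_t\to u^*$. Once $\epsilon\alpha_t\le1$, (5) gives
$$\|v_{t+1}\|\le(1-\epsilon\alpha_t)\|v_t\|+\alpha_tC\le\max(\|v_t\|,C/\epsilon).$$
Hence $v_{t+1}-v_t=O(\alpha_t)$, and $H_t:=H(v_t,u^*)$ satisfies $H_{t+1}-H_t=O(\alpha_t)$.

Put $y_t=v_t+H_ts_t$, so that $y_t-v_t\to0$. Using (5) again,
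$$\begin{aligned}y_{t+1}-y_t&=\alpha_t\big(H_t\theta_t-\epsilon v_t+o(1)\big)-\alpha_tH_t(\theta_t-m)+(H_{t+1}-H_t)s_{t+1}\\&=\alpha_t\big(f_{u^*}(v_t)+o(1)\big)=\alpha_t\big(f_{u^*}(y_t)+o(1)\big).\end{aligned}$$
Step 4 now applies unchanged. $\square$

## 5 RELATED WORK

The algorithm, equation (2) and the convergence theorem are due to the source paper. Its five lemmas establish Lipschitz continuity, the martingale property, global asymptotic stability, boundedness of the iterates and the passage to the limit. They feed into Borkar's theorem, whose own proof compares interpolated iterates with o.d.e. trajectories. Our proof keeps one-line versions of the first two lemmas and replaces the third by Steps 1 and 2. The boundedness lemma disappears, and Steps 3 and 4 replace the last lemma together with the imported theory. This comparison is based on the proof outline in the source paper's main text. Carvalho et al. (2025) also report convergence with convergently non-stationary features; we had access only to the abstract of that article.

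For fixed features, Zhang et al. (2021) and Lim & Lee (2024) prove existence and uniqueness for regularized projected Bellman equations. Step 1 is the contraction argument familiar from that work. Quadratic drift estimates such as (3) appear in Melo et al. (2008) and Chen et al. (2019). Lim & Lee (2024) and Lee & Lim (2026) analyze convergence through switching systems. The expression $G(\bar v)-\epsilon(v-\bar v)$ is, up to sign and scale, a normal map in the sense of Robinson (1992). Qiu et al. (2023) use normal maps in stochastic optimization.

Absorbing the tail of the noise series into the iterate, as in Step 3 and Section 4, is the classical perturbed-state device (Kushner & Yin, 2003). Karandikar & Rao (2024) similarly separate convergence of the noise series from a deterministic argument. Passing from strong monotonicity to a contracting step goes back to Zarantonello (1960). We claim none of these devices. Our contribution is to show that (4) and (5) hold globally for this algorithm, so that these devices suffice.

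Other general theorems either keep the machinery or need further hypotheses. The single time-scale o.d.e. theorem allows a vanishing error term (Borkar, 2008, Section 2.2), but still requires bounded iterates and the comparison with an o.d.e. The martingale analysis of two time-scales by Vidyasagar (2026) avoids that comparison. It assumes that the slow system is globally exponentially stable, which does not follow from the hypotheses of the source paper.

## 6 CONCLUSION

We proved the convergence of regularized $Q$-learning with convergent features from one contraction inequality and one convergent martingale. The features may converge at any speed and to a random limit, and the condition $\rho\ge r_{\max}/(\xi\sigma+\epsilon-\gamma)$ is sharp.

As in the original theorem, convergence of the features is a hypothesis. We did not revisit the source paper's error bound or its three feature-learning schemes. A natural next question is whether an equally short proof covers transitions sampled along a single Markov trajectory.

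## REFERENCES

- Anonymous (n.d.). $Q$-learning with regularization converges with non-linear non-stationary features. Manuscript.
- Baird, L. (1995). Residual algorithms: Reinforcement learning with function approximation. *ICML*.
- Borkar, V. S. (2008). *Stochastic Approximation: A Dynamical Systems Viewpoint*. Cambridge University Press.
- Carvalho, D. S., Santos, P. A. & Melo, F. S. (2025). Reinforcement learning in convergently non-stationary environments: Feudal hierarchies and learned representations. *Artificial Intelligence* 347, 104382.
- Chen, Z., Zhang, S., Doan, T. T., Maguluri, S. T. & Clarke, J.-P. (2019). Performance of Q-learning with linear function approximation: Stability and finite-time analysis. Preprint.
- Karandikar, R. L. & Rao, B. V. (2024). Stochastic approximation in infinite dimensions. arXiv:2402.17258.
- Kushner, H. J. & Yin, G. (2003). *Stochastic Approximation and Recursive Algorithms and Applications*. Springer.
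- Lee, D. & Lim, H.-D. (2026). A switching system theory of Q-learning with linear function approximation. arXiv:2605.11021.
- Lim, H.-D. & Lee, D. (2024). Regularized Q-learning. *NeurIPS*. arXiv:2202.05404.
- Melo, F. S., Meyn, S. P. & Ribeiro, M. I. (2008). An analysis of reinforcement learning with function approximation. *ICML*.
- Qiu, J., Jiang, L. & Milzarek, A. (2023). A normal map-based proximal stochastic gradient method: Convergence and identification properties. arXiv:2305.05828.
- Robinson, S. M. (1992). Normal maps induced by linear transformations. *Mathematics of Operations Research* 17.
- Tsitsiklis, J. N. & Van Roy, B. (1996). Feature-based methods for large scale dynamic programming. *Machine Learning* 22.
- Vidyasagar, M. (2026). Convergence of two time-scale stochastic approximation: A martingale approach. arXiv:2603.14481.
- Watkins, C. J. C. H. & Dayan, P. (1992). Q-learning. *Machine Learning* 8.
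- Williams, D. (1991). *Probability with Martingales*. Cambridge University Press.
- Zarantonello, E. H. (1960). Solving functional equations by contractive averaging. Technical Report 160, Mathematics Research Center, University of Wisconsin.
- Zhang, S., Yao, H. & Whiteson, S. (2021). Breaking the deadly triad with a target network. *ICML*.
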